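# Assigning Jobs to an Arbitrary Machine: Minimax Cost and the Limits of Threshold Policies

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a slotted system in which a sampler tells a server that a machine is free, and the server responds with a job. An idle machine costs $S$ times the age of incorrect information per slot, and a job that arrives just after the machine turns busy costs $p$. Banerjee and Ulukus showed that a threshold policy is optimal when the machine is a known symmetric Markov chain. We determine how far this extends when busy periods remain geometric but free periods are arbitrary, and possibly chosen adaptively. We find the minimax average cost exactly, for all parameters. Outside a degenerate range of small $p$, it is attained by a randomized threshold whose law is given by Bessel functions, and there is a machine with i.i.d. free periods on which every policy pays exactly this cost. For fixed mean busy periods, the minimax cost is $1.0187\ldots S^{2/3}p^{1/3}+O(S)$, while the best deterministic policy pays $\sqrt{2Sp}+O(S)$ in the worst case. For large $p/S$, the best fixed threshold has worst-case cost $\Theta(\min\{S^{2/3}(kp)^{1/3},\sqrt{Sp}\})$ over Markov machines with $k$ hidden free states. Finally, for the symmetric machine, we give the optimal threshold explicitly and show that it is monotone in the transition probability over its whole range.

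## I. Introduction

Since the age of incorrect information was introduced in [1], threshold policies have been found optimal in many tracking problems with Markov sources. Banerjee and Ulukus [2] connected tracking to job assignment. In their model, a machine switches between a free and a busy state with probability $q$, and a sampler decides when to report that it is free. They prove that a threshold policy is optimal, locate the threshold between two bounds, and show that it is monotone in the parameters, in the case of $q$ for $q\ge 1/2$.

Related work treats several machines [3], revenue maximization [4], and job queues [5], again with known Markov dynamics. Richer sources and channels lead to multi-threshold policies [6], [7]. Unknown Markov parameters are learned in [8], and an adversary that blocks transmissions is studied for the age of information in [9]. We are not aware of a worst-case analysis of the problem in [2] over the behavior of the machine.

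For a known symmetric machine, the optimal cost in [2] cannot be lowered. In this work, we ask how far the assumptions behind it can be weakened. We keep the cost, the one-slot delay and the geometric busy periods, and we let the free periods be arbitrary. We solve the resulting game exactly (Theorem 1). For fixed mean busy periods, its value is $aS^{2/3}p^{1/3}+O(S)$, where $-a=-1.0187\ldots$ is the largest zero of the derivative of the Airy function (Theorem 2). For $p\ge S$, one of the symmetric machines of [2] already forces every policy to pay $0.44\,S^{2/3}p^{1/3}$ (Theorem 3). Thus, for large $p/S$, assuming and knowing the symmetric dynamics lowers the worst-case cost by a factor of at most $2.31$.

The threshold structure, however, does not survive. For fixed mean busy periods and large $p/S$, deterministic policies lose a factor of order $(p/S)^{1/6}$, and $\frac13\log_2(p/S)\pm O(1)$ random bits per free period are necessary and sufficient to reduce the loss to a constant (Theorem 4). In the same regime, a fixed threshold loses a factor of order $k^{1/3}$ against Markov machines with $k\le\sqrt{p/S}$ hidden free states (Theorem 5).

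Several of our tools are classical. Making the opponent indifferent is the standard method for games of timing [10] and randomized ski rental [11], and the link between completely mixed games and matrices with nonpositive off-diagonal entries appears in [12]. Exploiting a player with little randomness is the subject of [13]. The cyclic machine in Theorem 5 adapts an example of Kozma and Zeitouni reported in [14], and Lemma 2 is a variant of a hitting-time bound from that paper.

## II. System Model and Problem Formulation

We divide time into cycles. A cycle begins when the machine becomes free, and its free slots have ages $v=1,2,\ldots$. If no job is assigned, an internal job occupies the machine at the end of the slot of age $L\in\mathbb N=\{1,2,\ldots\}$. The sampler plans to transmit in the slot of age $N\in\mathbb N\cup\{\infty\}$. During a free period it observes only that the period continues, so every slot-by-slot rule has this form. There are three outcomes:

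- If $N<L$, the job is accepted, and a geometric busy period of mean $b_1=1/q_1\ge1$ follows.
- If $N=L$, the job is dropped at cost $p$, and a geometric busy period of mean $b_0\ge 1$ follows.
- If $N>L$, no job is sent, and a geometric busy period of mean $b_0$ follows.

A free slot of age $v$ costs $Sv$, where $S,p>0$. With $M=\min\{N,L\}$ and busy period $B$, the cost and duration of a cycle are
$$C=\tfrac S2M(M+1)+p\,\mathbf 1\{N=L\},\qquad D=M+B .$$
The Markov decision process of [2] is the case where $L$ is geometric with parameter $q$ and $b_0=1/q$. We call it the *symmetric machine*.

Let $\mathcal H_{i-1}$ be the history $(N_j,L_j,B_j)_{j<i}$. A *policy* $\pi$ and a *machine* $\sigma$ specify the conditional laws of $N_i$ and $L_i$ given $\mathcal H_{i-1}$, and these two variables are conditionally independent. The threshold policy with threshold $n$ is $N_i\equiv n$. With $c(t)$ the cost in slot $t$, we study
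$$\Delta(\pi,\sigma)=\limsup_{T\to\infty}\frac1T\sum_{t=1}^T\mathbb E[c(t)],\qquad V=\inf_\pi\sup_\sigma\Delta(\pi,\sigma).$$
Throughout, we write
$$\tau=(p/S)^{1/3},\qquad b=\max\{b_0,b_1\},\qquad \delta=b_0-b_1 .$$
In particular, $S\tau=S^{2/3}p^{1/3}$.

## III. Optimal Policy

We first reduce time averages to single cycles.

**Lemma 1.** *Let $g\ge0$ and $\sup_i\mathbb E[C_i^2+D_i^2]<\infty$. If $\mathbb E[C_i-gD_i\mid\mathcal H_{i-1}]\le0$ for all $i$, then $\Delta\le g$. The same holds with both inequalities reversed.*

**Proof:** Let $K\le T$ be the index of the cycle containing slot $T$. The event $\{i\le K\}$ is determined by $\mathcal H_{i-1}$, so $\mathbb E\sum_{i\le K}(C_i-gD_i)$ has the assumed sign. The sum $\sum_{i\le K}C_i$ differs from $\sum_{t\le T}c(t)$ by at most $\max_{i\le T}C_i$, and $\sum_{i\le K}D_i$ differs from $T$ by at most $\max_{i\le T}D_i$. By the second-moment bound, both maxima have mean $O(\sqrt T)$. ∎

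In every application below, $N_i$ or $L_i$ has uniformly bounded fourth moments, so the hypothesis holds. For i.i.d. cycles, the lemma gives $\Delta=\mathbb E C/\mathbb E D$.

Next, we introduce the matrix that determines $V$. Suppose that
$$p(1+b_1)>S\delta, \tag{1}$$
which always holds when $b_0\le b_1$. Put $\bar g=(S+p)/(1+b_0)$ and $\tilde p=p-g\delta$. Condition (1) says that $\tilde p>0$ for all $g\in[0,\bar g]$. For such $g$, let $A(g)$ be the symmetric tridiagonal matrix indexed by $\mathbb N$ with
$$A_{11}=S+p-g(1+b_0),\qquad A_{vv}=p+\tilde p+Sv-g\ \ (v\ge2),\qquad A_{v,v+1}=-\sqrt{p\tilde p}.$$
It is a bounded perturbation of $\mathrm{diag}(Sv)$, and the perturbation is continuous in $g$. Hence it has discrete spectrum on $\ell^2$, and its smallest eigenvalue $\lambda(g)$ is continuous. We write $J_\nu$ for the Bessel function of the first kind, and take standard facts about Bessel and Airy functions from [15].

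**Theorem 1.** *If (1) fails, then $V=S/(1+b_1)$, and threshold $1$ attains it. If (1) holds, then $\lambda$ has exactly one zero $g$ in $(0,\bar g)$, and $V=g$. For this $g$, put*
$$\rho=\sqrt{\tilde p/p},\qquad z=\frac{2p\rho}{S},\qquad \nu=\frac{p+\tilde p-g}{S},\qquad u_v=\frac{J_{\nu+v}(z)}{J_{\nu+1}(z)} .$$
*Then $F_v=\rho^{v-1}u_v$ and $G_v=\rho^{1-v}u_v$ decrease strictly from $1$ to $0$. Let $\pi^*$ draw the $N_i$ i.i.d. with $\mathbb P(N\ge v)=F_v$, and let $\sigma^*$ draw the $L_i$ i.i.d. with $\mathbb P(L\ge v)=G_v$. Then*
$$\Delta(\pi^*,\sigma)=V=\Delta(\pi,\sigma^*)\qquad\text{for all }\pi\text{ and }\sigma. \tag{2}$$
*Moreover, $\pi^*$ is the only minimax policy with i.i.d. $N_i$.*

**Proof:** Suppose that (1) fails. Under threshold $1$, the ratio $\mathbb EC/\mathbb ED$ is $S/(1+b_1)$ when $L\ge2$, and $(S+p)/(1+b_0)\le S/(1+b_1)$ when $L=1$. Conversely, if $L$ is a constant at least $b_0$, then $C\ge SM$ and $\mathbb E[D\mid N]\le(1+b_1)M$. Lemma 1 gives the first claim. From now on, assume (1).

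*The eigenvector.* The quadratic form of $A(0)$ is
$$Q(u)=S\sum_v vu_v^2+p\sum_v(u_v-u_{v+1})^2, \tag{3}$$
so $\lambda(0)>0$. At $\bar g$ we have $A_{11}=0$ and $A_{12}\ne0$, so $\lambda(\bar g)<0$. Fix a zero $g\in(0,\bar g)$ of $\lambda$ and a corresponding eigenvector $u$.

Replacing $u$ by $|u|$ does not increase the quadratic form, so we may take $u\ge0$. A zero entry would force its neighbors to vanish, so $u>0$. Normalize $u_1=1$. For large $v$, the equations $A(g)u=0$ give
$$\sup_{j\ge v}u_j\le\frac{2\sqrt{p\tilde p}}{A_{vv}}\sup_{j\ge v-1}u_j .$$
Thus $u$, $F$ and $G$ decay faster than any exponential.

For $v\ge2$, row $v$ reads $u_{v-1}+u_{v+1}=\frac{2(\nu+v)}{z}u_v$. The sequence $J_{\nu+v}(z)$ is a nonzero solution of the same recurrence and also tends to zero. The Wronskian of the two solutions is constant, hence zero, which gives the stated formula for $u$.

*The two laws.* Let $f_v=F_v-F_{v+1}$ and $h_v=G_v-G_{v+1}$. Multiplying row $v$ by $\rho^{v-1}$ and by $\rho^{1-v}$ gives, respectively,
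$$pf_1=g(1+b_0)-S,\qquad pf_v=\tilde pf_{v-1}+(g-Sv)F_v\quad(v\ge2), \tag{4}$$
$$\tilde ph_1=g(1+b_1)-S,\qquad \tilde ph_v=ph_{v-1}+(g-Sv)G_v\quad(v\ge2). \tag{5}$$
Suppose that $v$ is the first index with $f_v\le0$. Then (4) implies $g<Sv$, and by induction $f_j<0$ for all $j>v$. This is impossible, since $F$ is positive and tends to zero. Hence every $f_v$ is positive. The same argument applies to $h_v$, so $F$ and $G$ are survival functions.

*Indifference.* Write $\Phi$ for $\mathbb E[C-gD]$ in one cycle. If $N$ has survival function $F$ and $L=\ell$, then
$$\Phi(F,\ell)=\sum_{v\le\ell}(Sv-g)F_v+pf_\ell-gb_1-g\delta F_\ell. \tag{6}$$
The first equation of (4) says that $\Phi(F,1)=0$, and the second says that $\Phi(F,\ell)=\Phi(F,\ell-1)$. Likewise, if $N=n$ and $L$ has survival function $G$, then
$$\Phi(n,G)=\sum_{v\le n}(Sv-g)G_v+ph_n-gb_0+g\delta G_{n+1}.$$
By (5), this vanishes for all finite $n$, and by a limit also for $n=\infty$. Lemma 1 now gives (2) with $V=g$. Since every zero of $\lambda$ in $(0,\bar g)$ equals $V$, there is only one.

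*Uniqueness.* Let a minimax policy draw i.i.d. $N_i$ with survival function $\hat F$. The machines $L\equiv\ell$ show that $\Phi(\hat F,\ell)\le0$ for all $\ell$. On the other hand, $\sum_\ell h_\ell\Phi(\hat F,\ell)=\Phi(\hat F,G)=0$, and every $h_\ell$ is positive. Thus $\Phi(\hat F,\ell)=0$ for all $\ell$. By (6), these equations determine $\hat F_2,\hat F_3,\ldots$ in turn, so $\hat F=F$. ∎

**Remark 1.** The policy $\pi^*$ is stationary: at age $v$ it samples with probability $f_v/F_v\in(0,1)$. The machine $\sigma^*$ is a Markov chain whose free states are the ages. By (2), a sampler that knows $\sigma^*$ and sees its state does no better than one that never samples.

The next theorem gives the size of $V$. Let $-a=-1.01879\ldots$ be the largest zero of $\mathrm{Ai}'$, and let $\pi^\circ$ be the policy $\pi^*$ computed for $b_0=b_1=1$. This policy depends only on $p/S$.

**Theorem 2.** *For all parameters,*
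$$aS\tau-4bS\le V\le\sup_\sigma\Delta(\pi^\circ,\sigma)\le aS\tau+2S .$$

**Proof:** Let $W(\beta)$ be the value when $b_0=b_1=\beta$. Longer busy periods decrease $\Phi$. Applying Lemma 1 to $\pi^\circ$, and to the machine $\sigma^*$ computed for $\beta=b$, we get
$$W(b)\le V\le\sup_\sigma\Delta(\pi^\circ,\sigma)\le W(1).$$
When $\delta=0$, the quadratic form of $A(g)$ is $Q(u)-g(\|u\|^2+\beta u_1^2)$. By Theorem 1,
$$W(\beta)=\min_{u\ne0}\frac{Q(u)}{\|u\|^2+\beta u_1^2}. \tag{7}$$

Put $g_0=aS\tau$ and $\varphi(t)=\mathrm{Ai}(t/\tau-a)/\mathrm{Ai}(-a)$. On $[0,\infty)$, this function is positive and decreasing, with $\varphi(0)=1$, $\varphi'(0)=0$ and $p\varphi''=(St-g_0)\varphi$. All integrals below are over $[0,\infty)$. For $\psi=\varphi$, and for every compactly supported Lipschitz $\psi$, integration by parts gives
$$\int\big(p\psi'^2+(St-g_0)\psi^2\big)=p\int\varphi^2\big((\psi/\varphi)'\big)^2\ge0. \tag{8}$$

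For the upper bound, take $u_v=\varphi(v-1)$. The Cauchy–Schwarz inequality and the monotonicity of $\varphi$ give
$$\sum(u_v-u_{v+1})^2\le\int\varphi'^2,\qquad \sum vu_v^2\le1+\int(t+2)\varphi^2,\qquad \|u\|^2\ge\int\varphi^2 .$$
Since (8) vanishes at $\psi=\varphi$, we obtain $Q(u)\le(g_0+2S)\|u\|^2+S$. Hence $W(1)\le g_0+2S$.

For the lower bound, assume $\tau\ge1$, since otherwise the bound is negative. By truncation, it suffices to consider finitely supported $u$ in (7). Let $\psi$ be the piecewise linear function with $\psi(v-1)=u_v$. Then $\int\psi'^2=\sum(u_v-u_{v+1})^2$, and convexity of the square gives $\int t\psi^2\le\sum vu_v^2$. Using (8),
$$\int\psi^2\le Q(u)/g_0,\qquad\int\psi'^2\le Q(u)/p .$$
We also have
$$\|u\|^2=\int\psi^2+\frac{u_1^2}2+\frac16\int\psi'^2,\qquad u_1^2=-2\int\psi\psi'\le\frac1\tau\int\psi^2+\tau\int\psi'^2 .$$
As $g_0/p=a/\tau^2$, it follows that
$$\|u\|^2+bu_1^2\le\frac{Q(u)}{g_0}\left(1+\frac{(b+\frac12)(1+a)}\tau+\frac a{6\tau^2}\right)\le\frac{Q(u)}{g_0}\left(1+\frac{3.2\,b}\tau\right).$$
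Therefore $W(b)\ge g_0(1-3.2\,b/\tau)\ge g_0-4bS$. ∎

We now compare this with the symmetric machine. The first part of the next theorem closes the gap between the bounds in [2, Theorems 2 and 3], and removes the condition $q\ge1/2$ from [2, Theorem 8].

**Theorem 3.** *Consider the symmetric machine with $0<q<1$, and let $r=1-q$. The smallest optimal threshold is*
$$n^*=\min\left\{n\ge1:\ \frac pS\le\frac rq\sum_{i=0}^n\left(\frac{1-r^i}q+\frac{r^i}{2q_1}\right)\right\}, \tag{9}$$
*and it is nondecreasing in $q$ on $(0,1)$. If $p\ge S$, $q=1/(e^{1/3}\tau)$ and $q_1=1$, then every policy has cost at least $\frac12(1-e^{-1})e^{1/3}S\tau>0.4410\,S\tau$.*

**Proof:** Put $\kappa=pq^2/(rS)$. Under threshold $n$, the mean cost and duration of a cycle are
$$c_n=\frac S{q^2}\big(1-r^n(1+nq-q\kappa)\big),\qquad d_n=\frac2q(1-r^n)+b_1r^n .$$
By Lemma 1, no policy has cost below $\inf_nc_n/d_n$. We have $c_{n+1}-c_n=Sr^n(n+1-\kappa)$ and $d_{n+1}-d_n=r^n(2-qb_1)$. Substituting,
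$$c_{n+1}d_n-c_nd_{n+1}=\frac{2Sr^n}q(\theta_n-\kappa),\qquad\theta_n=\sum_{i=0}^n\left(1-r^i+\frac{qb_1r^i}2\right).$$
The sequence $\theta_n$ increases to infinity, so $c_n/d_n$ is first minimized at the first $n$ with $\theta_n\ge\kappa$. This is (9). Since $(1-r^i)/q=\sum_{j<i}r^j$, the right side of the inequality in (9) decreases in $q$, which proves monotonicity.

For the last claim, we have $q\kappa=1/(er)$. With $g=S(1-e^{-1})/(2q)$,
$$\frac{q^2}S(c_n-gd_n)=\Big(\frac1e-nqr^n\Big)+qr^n\Big(\frac1{er}-\frac{1-e^{-1}}2\Big).$$
The first term is nonnegative because $nqr^n\le nqe^{-nq}\le1/e$. The second is nonnegative because $1/e>(1-e^{-1})/2$. ∎

Since $a/0.441<2.311$ and the exact ratio of the two constants is $2.309\ldots$, Theorems 2 and 3 give the factor $2.31$ stated in the introduction.

**Remark 2.** The optimal threshold for this symmetric machine is very sensitive to the law of $L$. As $\tau\to\infty$, we have $q\kappa\to1/e$, and $q\theta_n\to y-1+e^{-y}$ when $nq\to y$. Hence $n^*\sim1/q$. Now keep the busy periods, and replace the geometric $L$ by the constant $n^*$, which has asymptotically the same mean. The cost of threshold $n^*$ rises from $\Theta(S\tau)$ to $(1+o(1))\,pq/2=\Theta(S\tau^2)$.

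Next, we show that no other deterministic rule avoids a polynomial loss, and we find how much randomness is needed. For $m\in\mathbb N$, let $\Pi_m$ be the set of policies under which, after every history, some value of $N_i$ has conditional probability at least $1/m$. Thus $\Pi_1$ contains all deterministic policies, including those that learn. The set $\Pi_{2^j}$ contains all policies that compute $N_i$ from the history and $j$ fresh fair bits. Let $V_m=\inf_{\pi\in\Pi_m}\sup_\sigma\Delta(\pi,\sigma)$.

**Theorem 4.** *For all parameters and all $m$,*
$$\sqrt{2Sp/m}-bS\le V_m\le\sqrt{2Sp/m}+\tfrac12S(m+2).$$
*The upper bound is attained by a threshold drawn uniformly from $m$ consecutive ages.*

**Proof:** For the lower bound, let $g=\sqrt{2Sp/m}-bS$, which we may assume is positive, and let $\ell_0=\lceil g/S+\sqrt{2p/S}\rceil$. Given $\pi\in\Pi_m$, let $n_i$ be a most likely value of $N_i$, and let the machine choose $L_i=\min\{n_i,\ell_0\}$. In each cycle,
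$$\mathbb E[C-gD\mid N,L]\ge\left[\frac S2\Big(M-\frac gS\Big)^2+p\,\mathbf 1\{N=L\}\right]-\frac{g^2}{2S}-gb .$$
The bracket is nonnegative. When $N=n_i$, either $N=L$ or $M=\ell_0$, and in both cases the bracket is at least $p$. Its conditional mean is therefore at least
$$\frac pm=\frac{(g+bS)^2}{2S}\ge\frac{g^2}{2S}+gb,$$
and Lemma 1 applies.

For the upper bound, let $n=\lceil\sqrt{2p/(mS)}\rceil$ and draw $N$ uniformly from $\{n+1,\ldots,n+m\}$. Fix $L=\ell$. The age cost is at most $\frac S2(n+m+1)M$. A drop has probability at most $1/m$, and it is possible only if $\ell>n$, in which case $M>n$. Hence
$$\mathbb EC\le\Big(\frac S2(n+m+1)+\frac p{mn}\Big)\mathbb EM .$$
Since $M\le D$, Lemma 1 and the choice of $n$ give the bound. ∎

Note that $\sqrt{2Sp/m}=S\tau\sqrt{2\tau/m}$. For fixed $b$ and $\tau\to\infty$, a cost of $O(S\tau)$ thus requires $m=\Omega(\tau)$, and $m=\Theta(\tau)$ suffices. This is $\frac13\log_2(p/S)\pm O(1)$ bits per cycle.

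Finally, we ask how complex a fixed Markov machine must be to defeat a threshold. A *$k$-phase machine* has i.i.d. free periods, and $L$ is the absorption time of a Markov chain with at most $k$ transient states, called phases. The initial distribution is arbitrary. The symmetric machine has one phase. Let $U_k$ be the infimum, over thresholds $n\in\mathbb N\cup\{\infty\}$, of the supremum of $\Delta$ over $k$-phase machines. Here the threshold is fixed before the machine is chosen.

Norris, Peres and Zhai [14, Proposition 1.1] show that a hitting time in a $k$-state chain equals a given $n>k$ with probability at most $k/n$. We need a bound relative to the truncated mean.

**Lemma 2.** *For a $k$-phase machine and an integer $n>k$,*
$$\mathbb P(L=n)\le\frac{k\,\mathbb E\min\{L,n\}}{n(n-k)} .$$

**Proof:** Let $R_w$ be the number of slots spent in phase $w$. Since $\sum_w(R_w-1)^+\ge L-k$, it suffices to prove, for each $w$, that
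$$n\,\mathbb E[(R_w-1)^+;L=n]\le\mathbb E\min\{L,n\}. \tag{10}$$
We may condition on $R_w\ge1$ and assume that the return probability $\alpha$ of $w$ is positive. Then $I=R_w-1$ satisfies $\mathbb P(I=j)=(1-\alpha)\alpha^j$.

By the strong Markov property, we can write $L=Z_I$, where $Z_j=Z_0+Y_1+\cdots+Y_j$. Here the $Y_i\ge1$ are i.i.d. lengths of excursions from $w$ conditioned to return, and $Z_0$ counts the slots before the first visit and from the last visit onward. The variables $I,Z_0,Y_1,Y_2,\ldots$ are independent.

The events $E_j=\{Z_j=n\}$ are disjoint. Fix $j\ge1$ with $\mathbb P(E_j)>0$. Given $E_j$, the variables $Y_1,\ldots,Y_j$ are exchangeable, so $\mathbb E[Z_i\mid E_j]\ge in/j$ for $0\le i\le j$. On $E_j$ we also have $Z_i\le n$ for $i\le j$, and $Z_i\ge n$ for $i\ge j$. Therefore
$$\mathbb E[\min\{L,n\}\mid E_j]\ge\frac nj\,\mathbb E\min\{I,j\}=\frac nj\sum_{i=1}^j\alpha^i .$$
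The AM–GM inequality gives
$$\sum_{i=1}^j\alpha^i\ge j\alpha^{(j+1)/2},\qquad 1\ge(1-\alpha)\sum_{i=0}^{j-1}\alpha^i\ge j(1-\alpha)\alpha^{(j-1)/2}.$$
Multiplying these, $\sum_{i=1}^j\alpha^i\ge j^2(1-\alpha)\alpha^j$. Hence
$$\mathbb E\min\{L,n\}\ge n\sum_{j\ge1}j(1-\alpha)\alpha^j\,\mathbb P(E_j)=n\,\mathbb E[I;L=n],$$
which is (10). ∎

**Theorem 5.** *For all parameters and all $k\ge1$, with $x=(ek)^{1/3}\tau$,*
$$(1-e^{-1})\,Sx\,\frac{e^{-2k/x}}{1+3b/x}\le U_k\le\frac34(4k)^{1/3}S\tau+\frac S2(k+2). \tag{11}$$
*If $\tau\ge b$, then $U_k=\Theta(\min\{k^{1/3}S\tau,\sqrt{Sp}\})$ with absolute constants.*

**Proof:** For the upper bound, let $y=(4k)^{1/3}\tau$ and use the threshold $n=k+\lceil y\rceil$. By Lemma 2,
$$\frac{\mathbb EC}{\mathbb ED}\le\frac S2(n+1)+\frac{pk}{n(n-k)}\le\frac S2(k+2)+\frac{Sy}2+\frac{Sy}4 .$$

For the lower bound, fix a threshold $n$. Choose $s\in\{1,\ldots,k\}$ with $s\equiv n\pmod k$, or any $s$ if $n=\infty$. Let $\eta=k/x$. Arrange $k$ phases in a directed cycle, traversed at one step per slot, and start so that phase $k$ is first occupied at age $s$. After each slot in phase $k$, the machine turns busy with probability $1-e^{-\eta}$.

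Then $\mathbb P(L\ge v)=\exp(-\eta\lceil(v-s)/k\rceil)$. Consequently, for $t\in[v-1,v]$,
$$e^{-\eta}e^{-t/x}\le\mathbb P(L\ge v)\le e^{\eta}e^{-t/x}.$$
Also, $\mathbb P(L=n)\ge\eta e^{-\eta}e^{-n/x}$ and $p\eta=Sx^2/e$. Put $y=n/x$ and
$$H(y)=1-(1+y)e^{-y}+e^{-1-y},\qquad H(\infty)=1 .$$
Comparing sums with integrals gives
$$\mathbb EC\ge e^{-\eta}Sx^2H(y),\qquad\mathbb ED\le e^\eta x(1-e^{-y})+b .$$
The function $H$ satisfies
$$H(y)-(1-e^{-1})(1-e^{-y})=e^{-1}-ye^{-y}\ge0 .$$
Its minimum is $H(1/e)=1-e^{-1/e}>(1-e^{-1})/3$. These two facts give
$$\mathbb ED\le\frac{e^\eta(x+3b)H(y)}{1-e^{-1}},$$
and the lower bound in (11) follows.

Now let $\tau\ge b$. If $k\le\tau^{3/2}$, then $k\le k^{1/3}\tau\le x$ and $b\le x$, so both sides of (11) have order $k^{1/3}S\tau$. If $k>\tau^{3/2}$, then $U_k\ge U_{\lfloor\tau^{3/2}\rfloor}=\Omega(\sqrt{Sp})$. The threshold in Theorem 4 with $m=1$ gives $U_k=O(\sqrt{Sp})$. ∎

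**Corollary 1.** *Fix $b$, let $\tau\to\infty$, and let $k=o(\tau^{3/2})$. Then, eventually,*
$$0.88\,k^{1/3}S\tau\le U_k\le1.2\,k^{1/3}S\tau .$$

Since $0.88\cdot2^{1/3}>1.1>a$, two hidden phases already suffice in this regime: every threshold pays more on some two-phase machine than $\pi^\circ$ pays on any machine. We have not determined the exact constant in Corollary 1.

## IV. Numerical Results

The table evaluates the bounds of Theorems 2, 4 and 5 for $S=1$ and $b_0=b_1=1$, with endpoints rounded outward. No simulation is involved.

| $p$ | Minimax cost $V$ | Best threshold against 8 phases, $U_8$ | Best deterministic policy, $V_1$ |
|---|---|---|---|
| $10^3$ | $[6.1,\ 12.2]$ | $[8.9,\ 28.9]$ | $[43.7,\ 46.3]$ |
| $10^6$ | $[97.8,\ 103.9]$ | $[164.8,\ 243.2]$ | $[1413.2,\ 1415.8]$ |
| $10^9$ | $[1014.7,\ 1020.8]$ | $[1752.4,\ 2386.2]$ | $[44720.3,\ 44722.9]$ |

For these three penalties, randomizing the threshold lowers the worst-case cost of the best deterministic policy by factors of more than $3$, $13$ and $43$, respectively.
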